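# When Linear Programming Solves $k$-Median Clustering of Overlapping and Disjoint Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard linear programming relaxation of $k$-median clustering often returns an optimal clustering without any rounding. Existing explanations need the clusters to be separated, and Del Pia and Ma asked whether the relaxation still works when they intersect. We answer this question for the stochastic ball model in high dimension $m$, in the limit of many samples. For $k$ uniform unit balls with centres at least $\Delta$ apart, the relaxation is tight with probability close to one even when $\Delta$ is only of order $\sqrt{\log(km)/m}$. This probability need not tend to one with the sample size, however. For two balls at a fixed distance $\Delta<2$, the probability of failure remains $(1-\Delta^2/4)^{m+o(m)}$. We also determine the separation needed for exact recovery. Above an absolute dimension, $\Delta>2$ suffices for any number of balls and any rotation invariant densities with mass near the centres, even when cluster sizes differ by a factor proportional to $m$. The best previous general condition, for equal sizes, was $\Delta>\min\{3.29,\,2+O(\sqrt{k\log m/m})\}$.

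## 1. Introduction

In $k$-median clustering we select $k$ data points as centres so as to minimise the total distance from the data to the nearest centre. The problem is NP-hard, yet its natural linear programming relaxation frequently has an integral optimum. The usual setting for studying this is the *stochastic ball model* [1, 2], where data are sampled from $k$ unit balls in $\mathbb R^m$ whose centres are at least $\Delta$ apart.

Awasthi et al. [2] stated that the relaxation recovers the balls whenever they are disjoint. Del Pia and Ma [3] found a counterexample in the plane. They proved recovery for $\Delta>\min\{3.29,\,2+O(\sqrt{k\log m/m})\}$, and for $\Delta>2$ when the density decreases away from the centre. Their Question 1 asks for the smallest separation which guarantees recovery. They also pose the open question of whether the relaxation finds an optimal clustering when the balls intersect, so that there is no ground truth to recover.

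We resolve both questions in high dimensions, and find three kinds of behaviour.

**Recovery:** Disjoint balls are recovered exactly, however many there are and however small the gaps between them.

**Persistence:** Uniform balls may overlap so deeply that their centres almost coincide, and the relaxation is still very likely to be tight.

**Failure:** Even a slight overlap produces a positive probability of a strictly better fractional solution, which further sampling does not remove.

All three come from one geometric fact. A neighbouring cluster may be very close to a ball, while the cap of the ball which it can compete for has exponentially small mass. Clusters therefore interact weakly. The interaction matters only when two different clusters each have a near tie between candidates for their centre.

Sections 2 and 3 give the notation and the model. Section 4 contains the positive results, and Section 5 shows that they are sharp. We relate them to earlier work in Section 6 and conclude in Section 7. All proofs are in the appendices.

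## 2. Notation

- $|x|$ is the Euclidean norm, $B(c,r)$ is the closed ball of radius $r$ about $c$, and $t_+=\max\{t,0\}$.
- $V_m$ is the volume of the unit ball in $\mathbb R^m$. Comparison with a cylinder and a double cone gives $\frac12\le V_{m-1}/V_m\le m$.
- $\Theta$ is uniform on the unit sphere, $\Theta_1$ is its first coordinate, and $D_s=|s\mathbf e_1-\Theta|-1$ for $s\ge0$.
- *With high probability* means with probability tending to one as the sample size parameter $n$ tends to infinity, with everything else fixed. In the appendices, $o(\cdot)$ and $O(\cdot)$ refer to this limit, and $o_P$ denotes smallness in probability.

## 3. The model and its relaxation

Fix $k\ge2$ points $c_1,\dots,c_k\in\mathbb R^m$ with pairwise distances at least $\Delta>0$. Ball $i$ supplies $n_i$ independent points $c_i+Y$ with $Y\sim\mu_i$, where $n_i/n\to w_i\in[1,\beta]$. As in [3], each $\mu_i$ is a rotation invariant, absolutely continuous law on the unit ball which gives positive mass to every neighbourhood of the origin. In the *uniform model*, every $\mu_i$ is uniform, $n_i=n$ and $\beta=1$.

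We write $Q_i$ for the law of a point from ball $i$, and $Q=\sum_i w_iQ_i$. The data set is $X$, and $\hat Q=\frac1n\sum_{q\in X}\delta_q$. The relaxation is

$$
\min\sum_{p,q\in X}|p-q|\,x_{pq}\quad\text{subject to}\quad \sum_p x_{pq}=1,\qquad 0\le x_{pq}\le y_p,\qquad \sum_p y_p=k. \tag{1}
$$

We regard $y$ as a measure on $X$. Given $y$, each point $q$ is best served by the nearest unit of mass of $y$, at a cost which we call $\phi_q(y)$. Thus (1) minimises $L(y)=\int\phi_q(y)\,d\hat Q(q)$.

The relaxation is *tight* if it has an integral optimal solution. It achieves *exact recovery* if its optimal solution is unique, integral, and groups the points by the ball which supplied them.

## 4. Why the relaxation succeeds in high dimensions

### 4.1. The relaxation gives each ball exactly one centre

If $0<|Y|\le1$, the triangle inequality gives

$$
|u-Y|-|Y|\ \ge\ \big|u-Y/|Y|\big|-1 . \tag{2}
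$$

For $Y\sim\mu_i$, the right side has the law of $D_{|u|}$. The sphere is therefore the worst case for the cost of displacing a centre. Our first result shows that this cost is positive on average even when each point's loss is capped at a level of order $1/m$.

**Lemma 1 (A ball prefers its own centre).** *If $40/m\le\gamma\le1$, then $\mathbb E\min\{D_s,\gamma\}\ge\frac1{10}\min\{s^2,\gamma\}$ for every $s\ge0$.*

To measure the effect of the other balls, let $i(z)$ index a centre nearest to $z$, and set

$$
\delta=\min\{\Delta,2\},\qquad \lambda=\frac{\delta^2}{1000},\qquad \rho=\frac{\lambda}{2\beta},\qquad
\eta=\sup_{z\in\mathbb R^m}\sum_{j\ne i(z)}\mathbb P\big(D_{|z-c_j|}\le2\lambda\big).
$$

**Lemma 2 (Other balls have little influence).** *For $m\ge2$ we have $\eta\le k\,e^{-0.03(m-1)\delta^2}$. If $\Delta\ge2$, then also $\eta\le40m^2(0.76)^{(m-1)/2}$, whatever the value of $k$.*

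The second bound holds even though a ball can have exponentially many neighbours. Both lemmas are proved in Appendix A, and we combine them in Appendix B to obtain the following result.

**Theorem 3 (Optimal solutions are balanced).** *Suppose that $\rho\ge40/m$ and $\beta\eta\le\rho^2/40$. Then, with high probability, every optimal solution of (1) has $y(B(c_i,\rho))=1$ for every $i$.*

The remaining issue is whether any of these units of mass is split between several data points.

### 4.2. Disjoint balls are recovered, however many there are

**Theorem 4 (Disjointness is enough).** *There is an absolute constant $C_0$ such that, if $m\ge C_0\beta$ and $\Delta>2$, then the relaxation achieves exact recovery with high probability.*

The proof is in Appendix C. There is no restriction on $k$, and the laws $\mu_i$ may differ from ball to ball.

The linear dependence on $\beta$ cannot be improved. We also show in Appendix C that, for two uniform balls at distance $3$ with size ratio greater than $8\pi m$, the $k$-median objective itself prefers to split the larger cluster.

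### 4.3. Overlapping balls rarely defeat the relaxation

When $\Delta<2$, a large sample can contain points arbitrarily near the boundaries between clusters, as well as points on the wrong side of them. The following result, proved in Appendix D, shows that the relaxation usually remains tight.

**Theorem 5 (Fractional optima are rare).** *There are absolute constants $C_0,C_1$ such that, in the uniform model with*

$$
\frac{C_0\log(km)}{m}\le\Delta^2<4, \tag{3}
$$

*we have*

$$
\limsup_{n\to\infty}\ \mathbb P(\text{the relaxation is not tight})\le(km)^{C_1}\Big(1-\frac{\Delta^2}{4}\Big)^{m-1}.
$$

The constant $C_1$ does not grow with $C_0$, so the bound can be made smaller than any fixed power of $1/(km)$ throughout the range (3). The proof also shows how to read off a clustering. Outside the exceptional event, choosing one support point of an optimal $y$ near each $c_i$ gives an optimal set of $k$ medians.

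## 5. Overlap leaves a lasting chance of failure

The bound in Theorem 5 does not vanish as $n$ grows. Our next result, proved in Appendix E, shows that it cannot.

**Theorem 6 (Fractional optima do not disappear).** *The constants $C_0,C_1$ may be chosen so that, in the uniform model with $k=2$ and $|c_1-c_2|=\Delta$ satisfying (3),*

$$
\liminf_{n\to\infty}\ \mathbb P(\text{the relaxation is not tight})\ge m^{-C_1}\Big(1-\frac{\Delta^2}{4}\Big)^{m+3}.
$$

For $k=2$ and large $m$, condition (3) holds for every $\Delta\in[1,2)$. Theorems 4, 5 and 6 therefore give the following.

**Corollary 7 (The threshold and the exponent are exact).**

1. *In every sufficiently large dimension, the infimum of the separations which guarantee exact recovery with high probability, for all models with equal cluster sizes, is $2$. The same holds for tightness.*
2. *For two uniform balls at a fixed distance $\Delta\in(0,2)$, the upper and lower limits in $n$ of the probability of non-tightness are both $(1-\Delta^2/4)^{m+o(m)}$ as $m\to\infty$.*

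The fraction of one ball lying beyond the bisector of the two centres is $(1-\Delta^2/4)^{m/2+o(m)}$. The failure probability is the square of this, because failure needs a near tie in each of two clusters.

## 6. Discussion and relation to prior work

### 6.1. Recovery of disjoint balls

Nellore and Ward [1] proved recovery at separation $3.75$ for the version of (1) with squared distances. The closest results to Theorem 4 are those of Del Pia and Ma [3] quoted in the introduction. For general laws, their sufficient separation approaches $2$ only when $k\log m$ is small compared with $m$, and it exceeds $2$ in each fixed dimension. For unequal clusters, it also grows with the imbalance.

Theorem 4 removes these restrictions and establishes the claim of [2] in all but finitely many dimensions. The planar counterexample in [3] shows that some restriction on the dimension is needed. Recovery results for relaxations of $k$-means, which are different programmes, can be found in [2, 4, 5, 6].

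### 6.2. Clusters without a ground truth

Ahn, Cooper, Cornuéjols and Frieze [7] showed that the relaxation has a small but non-zero relative gap for uniform points in a square when $k$ grows with the sample size. To our knowledge, Theorems 5 and 6 are the first results on its tightness for intersecting balls.

### 6.3. Techniques

The dual bound in Appendix B uses the contribution function of [2, 3]. Dual variables equal to the distance to a centre plus a constant appear in [1]. We use these values only at points far from the cluster boundaries, and we let the constant depend on the solution being ruled out. This avoids having to equalise contributions across clusters.

The counting argument in Lemma 2 follows the classical method of Blichfeldt and Rankin [8, 9]. We bound caps of the solid ball by enclosing them in smaller balls, in the form given by Sutton et al. [10]. The boundary integral in Appendix E is analogous to the one in Pollard's expansion of the $k$-means objective [11].

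## 7. Conclusion

In high dimensions, separation $2$ is the exact threshold above which the $k$-median relaxation succeeds with probability tending to one. For uniform balls it remains very likely to succeed far below this threshold, and for two balls we have found the exponential rate of its failure probability.

Our constants are large and we have not optimised them. As in [3], the sample size tends to infinity first. The arguments need data near each centre, which for uniform balls takes a sample of size at least exponential in $m$. The exact threshold in small dimensions, separations below the range (3), and mixtures with unbounded support remain open.

## Appendix A. Proofs of the geometric lemmas

### A.1. Proof of Lemma 1

Write $\ell=1+D_s$, so that $\ell^2=(1-s\Theta_1)^2+s^2(1-\Theta_1^2)$. Recall that $\mathbb E\Theta_1^2=1/m\le1/40$.

Suppose first that $s^2\le\gamma$. Then $0\le1-s\Theta_1\le\ell\le2$, so $\ell-(1-s\Theta_1)\ge s^2(1-\Theta_1^2)/4$. Hence $\mathbb ED_s\ge39s^2/160$. We also have $D_s\le s|\Theta_1|+s^2/2$, and therefore

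$$
(D_s-\gamma)_+\le(s|\Theta_1|-\gamma/2)_+\le\frac{s^2\Theta_1^2}{2\gamma}.
$$

The right side has mean at most $s^2/80$. Subtracting gives $\mathbb E\min\{D_s,\gamma\}\ge s^2/10$.

Suppose now that $s^2>\gamma$. We always have $D_s\ge\sqrt{1-\Theta_1^2}-1\ge-\Theta_1^2$. When $\Theta_1\le0$, we have $D_s\ge\sqrt{1+\gamma}-1\ge0.4\gamma$. Thus $\mathbb E\min\{D_s,\gamma\}\ge0.2\gamma-1/m\ge\gamma/10$. $\square$

### A.2. Proof of Lemma 2

The density of $\Theta_1$ is proportional to $(1-x^2)^{(m-3)/2}$. The substitution $x^2=t^2+(1-t^2)v^2$, for which $x\ge v$, gives $\mathbb P(\Theta_1\ge t)\le(1-t^2)^{(m-1)/2}$ for $t\in[0,1]$.

The event $D_s\le2\lambda$ is the event $\Theta_1\ge s/2-(2\lambda+2\lambda^2)/s$. For $s\ge\delta/2$, this threshold is at least $0.49s$, so

$$
\mathbb P(D_s\le2\lambda)\le(1-0.24s^2)_+^{(m-1)/2}. \tag{4}
$$

Every centre other than $c_{i(z)}$ is at least $\delta/2$ from $z$, which proves the first bound.

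Now let $\Delta\ge2$, and let $N(s)$ count the centres in $B(z,s)$. Put $s_0=\sqrt{3/2}$. If a ball of radius $s_0$ contains $N$ centres, then summing their squared pairwise distances gives $4N(N-1)\le2N^2s_0^2$. Hence $N\le4$.

For $s>s_0$, put $t=\sqrt{s^2-s_0^2}$. Two balls of radii $t$ and $s_0$ with centres $s$ apart intersect in a set containing a double cone of base radius $ts_0/s$ and total height

$$
t+s_0-s=\frac{2ts_0}{t+s_0+s}\ge\frac{0.8\,ts_0}{s}.
$$

The volume of the intersection does not decrease as the centres approach. A uniform point of $B(z,t)$ is therefore within $s_0$ of any given centre in $B(z,s)$ with probability at least $0.4(s_0/s)^m/m$. It is never within $s_0$ of more than four centres, so for all $s$,

$$
N(s)\le10m\max\{1,2s^2/3\}^{m/2}.
$$

The bound (4) vanishes for $s>2.05$. For $1\le s\le2.05$ we have $\max\{1,2s^2/3\}(1-0.24s^2)\le0.76$, and so

$$
N(s)\,\mathbb P(D_s\le2\lambda)\le20m(0.76)^{(m-1)/2}.
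$$

For $l\ge2$, the $l$th nearest centre to $z$ thus contributes at most $20m(0.76)^{(m-1)/2}/l$ to the sum defining $\eta$. By comparing volumes, at most $4^m$ centres contribute. The result follows since $\sum_{l=2}^{4^m}1/l\le2m$. $\square$

## Appendix B. Proof of Theorem 3

For any real $\alpha$, writing $|p-q|=\alpha-(\alpha-|p-q|)$ gives

$$
\phi_q(y)\ge\alpha-\sum_p y_p(\alpha-|p-q|)_+ . \tag{5}
$$

Equality holds if $y$ gives mass at most $1$ to the open ball of radius $\alpha$ about $q$, and mass at least $1$ to the closed ball.

Let $N_i=B(c_i,\rho)$, and let $p_i$ be the data point nearest to $c_i$. The sets $N_i$ are disjoint, and $p_i\to c_i$ in probability. Call $i$ *deficient* if $y(N_i)<1$. Since $y$ has total mass $k$, it suffices to show that a solution with a deficient index is not optimal.

Construct $y'$ from such a $y$ as follows. Delete all mass outside $\bigcup_iN_i$. For deficient $i$, add mass $1-y(N_i)$ at $p_i$. For every other $i$, scale the mass in $N_i$ to $1$. Then $y'$ is feasible and $y'(N_i)=1$ for all $i$.

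Set $\lambda_i=\lambda/w_i$ for deficient $i$ and $\lambda_i=\lambda/(2w_i)$ otherwise, so that $\rho\le\lambda_i\le\lambda$. Call a point $q$ from ball $i$ *safe* if $|q-c_j|>|q-c_i|+2\lambda$ for all $j\ne i$. By (2), this has probability at least $1-\eta$.

For safe $q$, the choice $\alpha_q=|q-c_i|+\lambda_i$ gives equality in (5) for $y'$. For other $q$, let $\alpha_q$ be the smallest radius enclosing a unit of $y'$. This also gives equality, and is at most $|q-c_i|+\rho$. In both cases $\alpha_q\le|q-c_i|+\lambda_i$. Integrating (5), we obtain

$$
L(y)-L(y')\ge\sum_p(y'_p-y_p)\,G(p),\qquad G(z)=\int(\alpha_q-|z-q|)_+\,d\hat Q(q). \tag{6}
$$

For deficient $i$, the safe points of ball $i$ alone give

$$
G(p_i)\ge w_i\lambda_i(1-\eta)-o_P(1)\ge\lambda-\beta\eta-o_P(1).
$$

For an upper bound on $G$, replace each $\alpha_q$ by $|q-c_i|+\lambda_i$. The resulting functions of $z$ are uniformly Lipschitz and supported in a fixed bounded set, and there are only $2^k$ choices of $(\lambda_i)$. The law of large numbers therefore holds uniformly in $z$ and $y$. With $i=i(z)$, we apply (2), Lemma 1 for ball $i$, and the bound $D_s\ge-1$ for the other balls, to find

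$$
G(z)\le w_i\lambda_i-\tfrac1{10}\min\{|z-c_i|^2,\lambda_i\}+2\beta\eta+o_P(1).
$$

If $z$ lies outside $\bigcup_jN_j$, or in $N_i$ for a non-deficient $i$, this is at most $\lambda-\rho^2/10+2\beta\eta+o_P(1)$.

These are the only places where $y'-y$ is negative, and it is positive only at the points $p_i$ with $i$ deficient. Its positive and negative parts have the same non-zero mass. Since $3\beta\eta<\rho^2/10$, with high probability (6) gives $L(y)>L(y')$ for every such $y$. $\square$

## Appendix C. Proofs for disjoint balls

### C.1. An exchange inequality

Given reference points $a_1,\dots,a_k$, let $S_i$ be their Voronoi cells and let $d(q)=\min_l|q-a_l|$. Define

$$
f_i(z)=\int_{S_i}|q-z|\,dQ(q),
$$

$$
M_i(t)=Q\big\{q:\ \max\{|q-a_i|,|q-a_j|\}\le d(q)+t\ \text{ for some }j\ne i\big\}.
$$

Define $\hat f_i$ and $\hat M_i$ in the same way using $\hat Q$.

**Lemma 8 (Support points are nearly optimal for their cell).** *Suppose that an optimal $y$ has unit mass in each of the disjoint balls $B(a_j,R)$. If $z,z'\in X\cap B(a_i,R)$ and $y_z>0$, then*

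$$
\hat f_i(z)-\hat f_i(z')\le4R\,\hat M_i(2R).
$$

*Proof.* Move the mass $y_z$ from $z$ to $z'$. A point $q$ which is not counted in $\hat M_i(2R)$ is of one of two kinds.

- If $|q-a_i|>d(q)+2R$, then $q\notin S_i$ and $q$ uses no mass from $B(a_i,R)$. Its cost is unchanged.
- Otherwise $|q-a_j|>d(q)+2R$ for all $j\ne i$. Then $q\in S_i$, and $q$ uses exactly the mass in $B(a_i,R)$.

In both cases the cost changes by $y_z(|q-z'|-|q-z|)\mathbb I_{S_i}(q)$. For a counted point, this expression is at least $-2Ry_z$, while the true change is at most $2Ry_z$. The change in $L$ is therefore at most $y_z\big(\hat f_i(z')-\hat f_i(z)+4R\hat M_i(2R)\big)$, and optimality makes it non-negative. $\square$

### C.2. Proof of Theorem 4

Here $\rho=0.002/\beta$. For $C_0$ large, Lemma 2 shows that the hypotheses of Theorem 3 hold. Take $a_i=c_i$, so that $S_i$ contains exactly the data from ball $i$. By (2),

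$$
M_i(2R)\le2\beta\sum_{j\ne i}\mathbb P\big(D_{|c_i-c_j|}\le2R\big).
$$

Let $R\le\rho$. Since $D_s\ge s-2$, at most $4^m$ terms are non-zero. For $s\ge2$, the event $D_s\le2R$ forces $\Theta_1\ge1-1.5R$, which has probability at most $(3R)^{(m-1)/2}$. As $48R\le0.1$ and $m\ge C_0\beta$, we get

$$
M_i(2R)\le8\beta(48R)^{(m-1)/2}\le R/100 .
$$

Now let $y$ be optimal, and let $R\le\rho$ be the largest distance from a support point to its nearest $c_i$. Apply Lemma 8 to a support point $z$ attaining this distance, with $z'$ the data point nearest to $c_i$. We have $z'\to c_i$ in probability. Moreover, $\hat f_i\to f_i$ uniformly on bounded sets, and $\hat M_i\to M_i$ uniformly by the Glivenko–Cantelli theorem. Lemma 1 with $\gamma=1$ gives $f_i(z)-f_i(c_i)\ge R^2/10$. Hence

$$
R^2/10\le4R^2/100+o_P(1),
$$

uniformly over optimal $y$.

It follows that $2R<\Delta-2$ with high probability. Every point is then served only by the mass in its own ball, and

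$$
L(y)=\sum_i\sum_{z\in X\cap S_i}y_z\hat f_i(z)\ \ge\ \sum_i\min_{z\in X\cap S_i}\hat f_i(z).
$$

The right side is the cost of a feasible integral solution, so $y$ is supported on the minimisers. Among at least three independent points from an absolutely continuous law in dimension $m\ge2$, the point minimising the sum of distances is almost surely unique [3, Lemma 1]. This proves exact recovery. $\square$

### C.3. The dependence on imbalance

Take two uniform balls at distance $3$ in dimension $m\ge2$, with weights $\beta$ and $1$. Grouping the points by ball has limiting cost $(\beta+1)\mathbb E|Y|$. Consider instead centres approaching $c_1\pm t\mathbf e_1$, where $t=\frac12\mathbb E|\Theta_1|\ge(2\pi m)^{-1/2}$. Concavity of the square root gives

$$
\min_\pm|Y\pm t\mathbf e_1|\le|Y|-t\frac{|Y_1|}{|Y|}+\frac{t^2}{2|Y|}.
$$

Since $\mathbb E|Y|^{-1}\le2$, the first ball saves at least $\beta t^2$. The second pays at most $4$ more. This is an improvement when $\beta>8\pi m$.

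## Appendix D. Proof of Theorem 5

Put $\omega=1-\Delta^2/4$ and $\tau=\omega^{(m-1)/2}$. We write $A\lesssim B$ if $A\le(km)^cB$ for an absolute constant $c$ which does not depend on $C_0$.

By (3), $1/\Delta\lesssim1$. Taking $C_0$ large makes $m$ large, and makes each quantity of the form $e^{-c'm\Delta^2}$ below smaller than any prescribed power of $1/(km)$. In particular, Theorem 3 applies, with $\rho=\Delta^2/2000$.

### D.1. The population centres

Let $b=\omega\Delta/(8m)$ and $h=\Delta/2-2b$. Then $h\ge\Delta/3$ and $1-h^2\le\omega(1+1/m)$. Suppose that $a_i\in B(c_i,b)$ for all $i$. The bisector $H_{ij}$ of $a_i$ and $a_j$ is then at least $h$ from $c_i$, with $c_i$ on the side of $a_i$.

A uniform point of the unit ball lies beyond a hyperplane at distance $h$ from its centre with probability at most $\frac12(1-h^2)^{m/2}$ [10, Theorem 1]. Hence $Q_i(S_i^c)\le k\omega^{m/2}$ for each $i$. The signed measure $Q|_{S_i}-Q_i$ therefore has total variation at most $k^2\omega^{m/2}$, and density at most $k/V_m$ in absolute value. By Lemma 1 and (2),

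$$
f_i(z)-f_i(c_i)\ge\tfrac1{10}|z-c_i|^2-k^2\tau|z-c_i|\qquad\text{for }|z-c_i|\le1. \tag{7}
$$

Choose $(a_i)$ to minimise $\int\min_i|q-a_i|\,dQ$ over $\prod_iB(c_i,b)$. Each $a_i$ then minimises its own $f_i$ over $B(c_i,b)$. Since $10k^2\tau<\min\{b,\rho\}$, inequality (7) gives

$$
|a_i-c_i|\le10k^2\tau,\qquad\nabla f_i(a_i)=0. \tag{8}
$$

We use no other property of the points $a_i$.

The Hessian of $x\mapsto|x|$ is $(I-xx^\top/|x|^2)/|x|$, and its third derivative has norm at most $3/|x|^2$. Since $\mathbb E|Y|^{-1}=m/(m-1)$, the Hessian of $z\mapsto\int|q-z|\,dQ_i$ equals $I$ at $c_i$. It is $6$-Lipschitz, because $\int|q-z|^{-2}dQ_i\le m/(m-2)\le2$.

Splitting at $|q-z|=\sqrt\omega$ shows that the integral of $|q-z|^{-1}$ against the total variation of $Q|_{S_i}-Q_i$ is at most $2k\tau+k^2\tau$. Thus $f_i$, which is twice continuously differentiable, satisfies

$$
\|\nabla^2f_i(z)-I\|\le6|z-c_i|+3k^2\tau .
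$$

Writing $A_i=\nabla^2f_i(a_i)$, we conclude that

$$
\|A_i-I\|\lesssim\tau,\qquad \tfrac14|u|^2\le f_i(a_i+u)-f_i(a_i)\le|u|^2\quad\text{for }|u|\le2\rho. \tag{9}
$$

### D.2. Few points lie near a boundary

Let $M(t)$ be the $Q$-mass of the points whose two smallest distances to $a_1,\dots,a_k$ differ by at most $t$. Then $M_i\le M$.

Take $t\le4\rho$ and such a point $q$ from ball $l$. Name its two nearest reference points $a_i$ and $a_j$ so that $j\ne l$. Both distances are at most $|q-a_l|+t\le1.1$. Taking differences of squared distances shows two things:

- $q$ is within $2t/\Delta$ of $H_{ij}$;
- $q$ is either on the $a_j$ side of $H_{lj}$ or within $2t/\Delta$ of it.

The second condition confines $q$ to a cap of ball $l$, which lies inside a ball of radius $(1-(h-2t/\Delta)^2)^{1/2}$. The first confines it to a slab of width $4t/\Delta$. Summing over $l,i,j$ gives

$$
M(t)\le\frac{4k^3mt}{\Delta}\big(1-(h-2t/\Delta)^2\big)^{(m-1)/2}.
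$$

Since $h-2t/\Delta\ge\Delta/4$, this implies

$$
M(t)\le\frac t{1000}\quad\text{for }t\le4\rho,\qquad\limsup_{t\downarrow0}\frac{M(t)}t\lesssim\tau. \tag{10}
$$

### D.3. Locating the support

With high probability, for all $i$, all $t$ and all $|u|\le1$,

$$
\begin{aligned}
\big|(\hat f_i-f_i)(a_i+u)-(\hat f_i-f_i)(a_i)\big|&\le n^{-1/3}|u|+O(1/n),\\
\hat M_i(t)&\le M(t)+n^{-1/3}.
\end{aligned} \tag{11}
$$

The first estimate follows from Hoeffding's inequality on a $1/n$-net, since each summand is bounded by $|u|$ and is $1$-Lipschitz in $u$. The second follows from the Dvoretzky–Kiefer–Wolfowitz inequality applied to each ball.

Let $\varepsilon=n^{-1/m}$, and note that $n^{-1/3}=o(\varepsilon)$. On bounded sets, the rescaled samples $(X-a_i)/\varepsilon$ converge jointly in total variation to independent Poisson processes $\Pi_i$. The intensity of $\Pi_i$ is $\psi_i(u)/V_m$, where $\psi_i(u)$ counts the balls containing $a_i+\varepsilon u$ for all small $\varepsilon$. This function takes values in $[1,k]$ and is constant along rays from the origin.

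Let $r_i\le r_i'$ be the two smallest distances from $a_i$ to the data, and let $r=\max_ir_i$. Then $r/\varepsilon$ converges in law to a positive finite random variable.

For an optimal $y$, let $R$ be the largest distance from a support point to its nearest $a_i$. By Theorem 3 and (8), $R\le2\rho$. Apply Lemma 8 to a support point attaining $R$ and the data point nearest to $a_i$. Using (9)–(11), we obtain

$$
\tfrac14R^2-r^2\le0.008R^2+6n^{-1/3}R+O(1/n).
$$

Hence $R^2\le5r^2+O(n^{-2/3})$, and so $R\le3r$ with high probability.

Now apply Lemma 8 to an arbitrary support point $z$ near $a_i$, again comparing it with the nearest data point. By Taylor's theorem, (8) and (11), the left side is at least

$$
\tfrac12\big(|z-a_i|^2-r_i^2\big)-\|A_i-I\|R^2-o_P(\varepsilon^2).
$$

The right side is at most $8R^2\limsup_{t\downarrow0}M(t)/t+o_P(\varepsilon^2)$. By (9) and (10), there is thus a deterministic $\sigma\lesssim\tau$, with $0<\sigma\le1/m$, such that with high probability

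$$
|z-a_i|^2\le r_i^2+\sigma r^2 \tag{12}
$$

for every optimal $y$, every $i$ and every support point $z$ near $a_i$.

### D.4. Failure needs two near ties

Call $i$ *tied* if $r_i'^2\le r_i^2+\sigma r^2$. By (12), the unit of mass near an untied $a_i$ sits on a single point.

Suppose that at most one index $i$ is tied. Let $d'(q)$ be the distance from $q$ to the nearest of the other $k-1$ selected points. Then

$$
\phi_q(y)=\sum_{z\in B(a_i,R)}y_z\min\{|q-z|,d'(q)\}.
$$

So $L(y)$ is an average of the costs of integral solutions. Each of these must be optimal, and the relaxation is tight.

It remains to bound the probability of two ties. Put $T_i=(r_i/\varepsilon)^m$, $T_i'=(r_i'/\varepsilon)^m$ and $T=\max_iT_i$. Since $\sigma\le1/m$, the mean value theorem shows that a tie implies $T_i'-T_i\le m\sigma T$.

In the limit, the pairs $(T_i,T_i')$ are the first two arrivals of independent homogeneous Poisson processes on the half-line, with rates in $[1,k]$. The gaps $T_i'-T_i$ are exponential, and are independent of each other and of $T$. Also $\mathbb ET^2\le2k$. The upper limit of the probability of two ties is therefore at most

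$$
k^2(km\sigma)^2\,\mathbb ET^2\lesssim\tau^2=\omega^{m-1}.\qquad\square
$$

## Appendix E. Proof of Theorem 6

We keep the notation of Appendix D and place the centres at $\mp\frac\Delta2\mathbf e_1$. Let $S_1$ and $S_2$ be the half-spaces $q_1<0$ and $q_1\ge0$, and let $a_i$ minimise the strictly convex function $f_i$. By (7), these points satisfy (8). By symmetry, $a_1=-a_0\mathbf e_1$ and $a_2=a_0\mathbf e_1$ with $|a_0-\Delta/2|\le b$. Their Voronoi cells are $S_1$ and $S_2$, so all of Appendix D applies to them.

### E.1. The limiting costs

For $\xi\in\mathbb R^{m-1}$, define

$$
\ell=\sqrt{a_0^2+|\xi|^2},\qquad g_1=\frac{(a_0,\xi)}\ell,\qquad g_2=\frac{(-a_0,\xi)}\ell,\qquad d\nu=\frac{\ell}{a_0V_m}\,\mathbb I_{\{|\xi|^2<\omega\}}\,d\xi .
$$

Let $L(u,v)$ be the cost of the two centres $a_1+\varepsilon u$ and $a_2+\varepsilon v$. We claim that, in probability and uniformly for bounded $u,v$,

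$$
\frac{L(u,v)-L(0,0)}{\varepsilon^2}\to F(u,v)=\tfrac12u^\top A_1u+\tfrac12v^\top A_2v-\tfrac12\int(g_1\cdot u-g_2\cdot v)^2\,d\nu. \tag{13}
$$

The net argument used for (11) lets us replace $\hat Q$ by $Q$. Serving each $S_i$ from its own centre gives the first two terms, by (8).

Points which change centre have the form $q=(\varepsilon s,\xi)$ with $s$ bounded. Putting $t=2a_0s/\ell$, their distances to the two centres are

$$
\ell+\varepsilon(t/2-g_1\cdot u)+O(\varepsilon^2)\quad\text{and}\quad\ell+\varepsilon(-t/2-g_2\cdot v)+O(\varepsilon^2). \tag{14}
$$

The density of $Q$ at $q$ converges boundedly, for almost every $\xi$, to $2\,\mathbb I_{\{|\xi|^2<\omega\}}/V_m$. Hence $\varepsilon^{-1}dQ$ converges to $dt\,d\nu$. With $\zeta=g_1\cdot u-g_2\cdot v$, the saving from changing centre is, to first order, $\varepsilon(t-\zeta)_+$ for $t<0$ and $\varepsilon(\zeta-t)_+$ for $t>0$. Its integral over $t$ is $\varepsilon\zeta^2/2$, which proves (13).

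Now put mass $\frac12$ on each of four candidates: $u,u'$ near $a_1$ and $v,v'$ near $a_2$, in rescaled coordinates. A point $q$ may match $\{u,u'\}$ with $\{v,v'\}$ in either of two ways, and take half a unit from the nearer member of each pair.

Let $J_1$ be the interval between the distances from $q$ to the first two candidates, and let $J_2$ be the corresponding interval for the other two. The identity $\min\{x,x'\}=\int_0^\infty\mathbb I_{\{t<x\}}\mathbb I_{\{t<x'\}}\,dt$ shows that the costs of the two matchings differ by $\frac12|J_1\cap J_2|$. The better matching therefore beats the average cost of the four integral solutions by $\frac14|J_1\cap J_2|$.

By (14), the rescaled intervals slide past each other at unit speed in $t$. Their overlap integrates to the product of their lengths. Arguing as for (13), the total saving over the average, divided by $\varepsilon^2$, converges uniformly on bounded sets to

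$$
K=\tfrac14\int\big|g_1\cdot(u-u')\big|\,\big|g_2\cdot(v-v')\big|\,d\nu. \tag{15}
$$

### E.2. Configurations where splitting wins

Let $\Gamma=\int|\xi|^2\ell^{-2}d\nu$ and $W=\int a_0^2\ell^{-2}d\nu$. On the support of $\nu$ we have $\Delta/3\le a_0\le\ell\le2$. Direct integration gives

$$
\Gamma\ge\frac{V_{m-1}}{8V_m}\,\omega\tau\ge\frac{\omega\tau}{16},\qquad \omega W\le\frac{V_{m-1}}{V_m}\,\omega\tau\le8\Gamma,\qquad \nu(\mathbb R^{m-1})=\Gamma+W\lesssim\tau .
$$

Write $u=(u_1,u_\perp)$ and $F_i(u)=\frac12u^\top A_iu-\frac12\int(g_i\cdot u)^2d\nu$. By the rotation invariance of $\nu$,

$$
F(u,v)=F_1(u)+F_2(v)-Wu_1v_1+\frac{\Gamma}{m-1}\,u_\perp\cdot v_\perp. \tag{16}
$$

By (9), each $F_i$ is within $m^{-2}$ of $\frac12$ on the unit sphere.

Call $(u,u',v,v')$ *admissible* if:

1. all four vectors have norm in $(1-1/m,1)$;
2. their directions have first coordinates smaller than $\sqrt\omega/m$ in absolute value;
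3. the directions of $u_\perp,u'_\perp,v_\perp,v'_\perp$ have pairwise inner products smaller than $1/200$ in absolute value;
4. $|F_1(u)-F_1(u')|<\Gamma/m^2$ and $|F_2(v)-F_2(v')|<\Gamma/m^2$.

Fix an admissible quadruple, and recall that $m$ is large. For each of the four integral solutions, the last two terms of (16) total at most $\Gamma/(100m)$ in absolute value. The four values of $F$ therefore differ by at most $\Gamma/(16m)$.

To bound (15) from below, average its integrand over $\pm\xi$. This gives

$$
4K\ge\int\big|\xi\cdot(u_\perp-u'_\perp)\big|\,\big|\xi\cdot(v_\perp-v'_\perp)\big|\,\frac{d\nu}{\ell^2}-W|u_1-u_1'|\,|v_1-v_1'|.
$$

Both perpendicular differences have norm at least $1$. Standard jointly Gaussian variables $Z,Z'$ with correlation $\varrho$ satisfy

$$
\mathbb E|ZZ'|=\tfrac2\pi\big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\big)\ge\tfrac2\pi.
$$

Passing from a Gaussian vector to a uniform direction in $\mathbb R^{m-1}$ divides this by $m-1$. Hence

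$$
4K\ge\frac{2\Gamma}{\pi(m-1)}-\frac{32\Gamma}{m^2}\ge\frac{\Gamma}{2m}.
$$

In the limit, the fractional solution therefore beats each of the four integral solutions by at least $\Gamma/(16m)$.

Let $E$ be the event that each rescaled sample has exactly two points in $B(0,1+1/m)$, and that these form an admissible quadruple. On $E$ we have $r\le\varepsilon$. By (12), any integral optimum of (1) must then be one of the four solutions above. Thus the relaxation is not tight on $E$, outside an event whose probability tends to zero.

### E.3. The probability of these configurations

The intensities of $\Pi_1$ and $\Pi_2$ lie between $1/V_m$ and $2/V_m$. Each gives mass at most $2e$ to $B(0,1+1/m)$. The limit of $\mathbb P(E)$ is therefore at least $\frac14e^{-4e}$ times the measure of the admissible quadruples, where each vector carries the measure $du/V_m$.

In polar coordinates, this measure is the product of the uniform law on directions and $ms^{m-1}ds$. The radial density is at least $1$ on $(1-1/m,1)$.

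The density of $|\Theta_1|$ is decreasing on $[0,1]$, so condition 2 has probability at least $(\sqrt\omega/m)^4$. Condition 3 is independent of it, and has probability at least $\frac12$ by Chebyshev's inequality.

Fix the four directions, and take $|u|$ in the middle third of $(1-1/m,1)$. The value of $|u'|$ solving $F_1(u')=F_1(u)$ is within $3m^{-2}$ of $|u|$. Every radius within $\Gamma/(2m^2)$ of this value satisfies conditions 1 and 4. The admissible radii of $(u,u')$ therefore have measure at least $\Gamma/(3m^3)$, and the same holds for $(v,v')$. Altogether,

$$
\lim_{n\to\infty}\mathbb P(E)\ \ge\ \frac{e^{-4e}}4\cdot\frac{\omega^2}{2m^4}\cdot\Big(\frac{\omega\tau}{48m^3}\Big)^2\ \ge\ m^{-C_1}\omega^{m+3}.\qquad\square
$$
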